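# Boosting Statistical Query Weak Learners under Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak learner that uses statistical queries can be boosted in the presence of random classification noise. We show that it can also be boosted in the presence of Massart noise, where each instance has its own unknown noise rate, at most $\eta<1/2$. Suppose that a deterministic, distribution-free weak learner makes $q$ queries of tolerance $\tau$ and has advantage $\tau$ on noise-free data. Without knowing $\eta$, our algorithm **CellBoost** reaches error $\eta+\epsilon$ in either of two ways: (1) with polynomial tolerance and $q^{O(\tau^{-2}\log(1/\epsilon\tau))}$ queries, or (2) with both the number of queries and the inverse tolerance at most $q^{O(\sqrt{\min(q,1/\tau)}\log(1/\epsilon))}\mathrm{poly}(1/\tau)$. With polynomial resources it reaches error $5\eta/\sqrt\tau+\epsilon$. Finally, we prove that no statistical query algorithm with polynomial tolerance can lower the exponent 2 in (1).

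## 1 Introduction

Domingo and Watanabe [DW00] designed **MadaBoost** in order to have an adaptive boosting algorithm that resists noise. Their guarantee, like that of Aslam and Decatur [AD93], goes through the statistical query (SQ) model. If the weak learner uses only statistical queries, then so does the boosted learner, and by a theorem of Kearns [Kea93] it tolerates random classification noise [AL88]. The attraction of this argument is that the weak learner has to be analyzed only on clean data.

Random classification noise, however, corrupts every instance at exactly the same rate. The standard relaxation is Massart noise [Slo88, MN06], where the rate may depend arbitrarily on the instance as long as it is at most $\eta$. In this paper we ask whether an SQ weak learner for clean data can still be boosted under such noise, and at what price.

Earlier work needs an additional assumption of one kind or another:

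- Decatur handles noise that is small compared with the tolerance of the queries [Dec93], and noise that is constant on the parts of a known partition [Dec97].
- Anagnostides, Gouleakis and Marashian [AGM21] handle all SQ learners, given an oracle that also reveals noise rates.
- Chen, Koehler, Moitra and Yau [CKMY20] handle learners that ask only for correlations with the label.
- The boosting algorithm of Diakonikolas et al. [DIK+21] reaches error $\eta+\epsilon$, but its weak learner must already tolerate Massart noise.
- Halfspaces can be learned to error $\eta+\epsilon$ [DGT19]. This does not settle our question, because an SQ learnable class need not consist of halfspaces in any feature space of polynomial dimension [Pat26].

To our knowledge, no earlier result applies to a general SQ weak learner under unknown Massart noise once $\eta$ is well above its tolerance.

We give an algorithm, **CellBoost**, that works for every $\eta<1/2$ and every deterministic distribution-free SQ weak learner. Let $q$ be the number of queries of the weak learner, and let $\tau$ bound from below both its tolerance and its advantage. We obtain the following guarantees, where the error is measured against the noisy labels and "poly" means polynomial in $q$, $1/\tau$ and $1/\epsilon$.

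| Error | Number of queries | Inverse tolerance | Where |
|---|---|---|---|
| $\eta+\epsilon$ | $q^{O(\tau^{-2}\log(1/\epsilon\tau))}$ | poly | Theorem 4 |
| $\eta+\epsilon$ | $q^{O(\sqrt{\min(q,1/\tau)}\log(1/\epsilon))}\cdot$ poly | the same bound | Theorem 8 |
| $5\eta/\sqrt\tau+\epsilon$ | poly | poly | Theorem 8 |

The first line needs only polynomially many examples, and its exponent 2 is optimal among SQ algorithms with polynomial tolerance (Theorem 9). The second line shows that more precise statistics bring this exponent down to $1/2$. The third line gives a nontrivial guarantee at polynomial cost up to noise of order $\sqrt\tau$, whereas treating the noise as a perturbation of the answers stops at order $\tau$. The error $\eta+\epsilon$ is the usual target in this model, and there are known obstacles to going below it [DIK+21, DK22].

Our approach does not try to recover the clean statistics. We run the weak learner on the statistics of labels that are *pure coin flips*, and we keep the list of its queries. Since the learner is correct under every distribution, these queries must define a large-margin halfspace on which the target is constant. On that halfspace one of the two labels has probability at most $\eta$, and this is something that can be detected from noisy data.

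Our results have two limitations. The bounds for error $\eta+\epsilon$ are quasi-polynomial when $1/\tau$ is polylogarithmic, but we have not obtained a quasi-polynomial bound for every efficient SQ learner. Also, we do not know whether the second line of the table is optimal.

Section 2 fixes the definitions. Section 3 describes **CellBoost** and reduces our task to finding one function correlated with the labels. Section 4 obtains such functions from the weak learner. Section 5 proves the lower bound, and Section 6 states what remains open.

## 2 Background and Our Technical Goal

### 2.1 Statistical Queries and Massart Noise

Let $X$ be a countable domain, and let $\mathcal C$ be a class of functions from $X$ to $\{-1,+1\}$. A *statistical query* to a distribution on labeled examples is a function $\chi:X\times\{-1,+1\}\to[-1,1]$. An answer with *tolerance* $\tau$ is any number within $\tau$ of $\mathbb E[\chi(x,y)]$.

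A *$(q,\tau)$-weak learner* for $\mathcal C$ is a deterministic algorithm **WeakLearn** that makes at most $q$ queries, possibly adaptively, and outputs some $h:X\to\{-1,+1\}$. We require the following for every $f\in\mathcal C$ and every distribution $D$ on $X$: if all queries are answered with tolerance $\tau$ for the distribution of $(x,f(x))$, $x\sim D$, then
$$\mathbb E_D[h(x)f(x)]\ \ge\ 2\tau .$$
By cutting off or padding its run, we may assume that it makes exactly $q$ queries and outputs a hypothesis on every sequence of answers, valid or not. Note that $\tau\le1/2$. We assume throughout that $q\ge2$ and $0<\epsilon\le1/2$.

A *noisy source* with bound $\eta<1/2$ is a distribution on pairs $(x,y)$ such that, for some $f\in\mathcal C$,
$$\Pr\{\,y\ne f(x)\mid x\,\}\ \le\ \eta\qquad\text{for all }x .$$
The *error* of $h$ is $\Pr\{h(x)\ne y\}$. We write $Y$ for the indicator of $y=+1$, and $a_+=\max(a,0)$, $a_-=\max(-a,0)$.

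We measure algorithms by the number and the tolerance of their queries to the noisy source. With real arithmetic at unit cost, the running time of our boosting algorithms is polynomial in the number of queries, the inverse tolerance, and the time needed to run **WeakLearn** and evaluate its queries and hypotheses.

### 2.2 Why Not MadaBoost?

There are two obstacles. First, the simulation of [Kea93] undoes the noise by a linear correction that depends on the noise rate. Under Massart noise this rate is an unknown function of $x$. Without the correction an answer may be wrong by $2\eta$, which **WeakLearn** need not survive unless $\eta$ is of order $\tau$.

Second, the filter of **MadaBoost** looks at the label. It accepts $(x,y)$ and $(x,-y)$ with different probabilities, so after filtering the wrong label may be the more likely one.

The second obstacle disappears if we filter on $x$ alone, since a noisy source conditioned on a set of instances is again a noisy source with the same $f$ and $\eta$. Our technical goal is therefore to extract something useful from **WeakLearn** without ever knowing the answers it would get on clean data.

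## 3 CellBoost: Filtering without Labels

We first isolate what the boosting process needs. A *$(\theta,\kappa)$-test finder* is a procedure that makes queries of tolerance $\kappa/12$ to a noisy source with bound $\eta$, and outputs a finite family of *tests* $g:X\to[-1,1]$. Whenever both labels have probability at least $\theta$, some test in the family must satisfy
$$|\mathrm{Cov}(Y,g(x))|\ \ge\ \kappa .$$
The *cost* of the finder is its number of queries plus the size of the family.

**CellBoost** maintains an estimate $F(x)$ of $\Pr\{y=+1\mid x\}$ with values in $\{0,1/K,\dots,1\}$. We call the sets $S_v=\{x\mid F(x)=v\}$ *cells*. The algorithm is given in Figure 1, where
$$K\stackrel{\rm def}{=}\lceil 32/\kappa^2\rceil,\qquad \mu\stackrel{\rm def}{=}\frac{\epsilon}{12(K+1)},$$
and every query to the source has tolerance $\kappa\mu/12$.

This loop is of a known type. It comes from boosting by branching programs [MM02, KS05] and from multicalibration [HKRR18]. We include its analysis because we need it in SQ form.

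```
Algorithm CellBoost
begin
  F ← 0;
  repeat
    estimate the probability of every cell;
    for each cell S_v whose estimate is at least 2μ do
      run the test finder on the source conditioned on S_v;
      for each of its tests g, and for g = 1, do
        estimate e(v,g) = E[ (Y − v) g(x) | x ∈ S_v ];
    if some estimate of e(v,g) has absolute value at least κ/3 then
      choose one such pair (v,g), and let b be the sign of its estimate;
      on S_v, set F(x) ← v + bκg(x)/4, clipped to [0,1]
        and rounded to the nearest multiple of 1/K;
    else
      output "h(x) = +1 iff F(x) ≥ 1/2" and stop;
end.
```
Figure 1: The boosting algorithm.

**Theorem 1** *Suppose that* **CellBoost** *uses a $(\theta,\kappa)$-test finder of cost at most $c$, where $\kappa\le\epsilon/4$. Then it calls the finder $O(1/(\epsilon\kappa^6))$ times, makes $O(c/(\epsilon\kappa^6))$ queries of tolerance $\Omega(\epsilon\kappa^3)$, and outputs a hypothesis with error at most $\theta+\epsilon/2$.*

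**Proof.** Call a cell *heavy* if its estimated probability is at least $2\mu$. A heavy cell has true probability at least $\mu$. The other cells have total probability at most $3\mu(K+1)=\epsilon/4$.

A conditional expectation on a heavy cell is a ratio $a/m$, where $m$ is the probability of the cell and $|a|\le m$. The estimates $\hat a$ and $\hat m\ge2\mu$ satisfy
$$\Big|\frac{\hat a}{\hat m}-\frac am\Big|\ \le\ \frac{|\hat a-a|+|\hat m-m|}{\hat m}\ \le\ \frac{\kappa}{12}.$$
Thus the finder gets valid answers, and each $e(v,g)$ is estimated within $\kappa/12$.

Consider the potential $\mathbb E[(Y-F(x))^2]\in[0,1]$. When an update is made, we have $b\,e(v,g)\ge\kappa/4$. Before clipping and rounding, the potential conditioned on $S_v$ therefore drops by at least $2(\kappa/4)^2-(\kappa/4)^2=\kappa^2/16$. Clipping does not increase it, and rounding adds at most $1/K\le\kappa^2/32$. So each update lowers the potential by at least $\mu\kappa^2/32$. Hence there are $O(1/(\epsilon\kappa^4))$ rounds, each with at most $K+1$ calls.

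Now take a heavy cell $S_v$ in the last round, and let $p=\mathbb E[Y\mid S_v]$. Every $|e(v,g)|$ is below $5\kappa/12$, and in particular $|p-v|<\kappa/2$. Within the cell, every test satisfies
$$|\mathrm{Cov}(Y,g)|=\big|e(v,g)-e(v,1)\,\mathbb E[g\mid S_v]\big|<\kappa .$$
It follows that $\min(p,1-p)<\theta$. If $h$ predicts the less likely label on this cell, then $|p-1/2|\le|p-v|<\kappa/2$. In either case its error on the cell is at most $\min(p,1-p)+\kappa$. The total error is thus at most $\theta+\kappa+\epsilon/4$. $\square$

Neither $\theta$ nor $\eta$ appears in Figure 1, and the finders below do not use them either. So **CellBoost** adapts to an unknown noise bound.

## 4 Using the Weak Learner to Find Tests

Throughout this section we fix a noisy source with target $f$ and bound $\eta$. Expectations of functions of $x$ are taken under its marginal distribution.

### 4.1 Running the Weak Learner on Coin Flips

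All our finders begin in the same way. They run **WeakLearn** once, and answer its $i$th query $\chi_i$ with an estimate $v_i$ of
$$\mathbb E\Big[\frac{\chi_i(x,+1)+\chi_i(x,-1)}2\Big]$$
that is accurate within $\tau/2$. When **WeakLearn** outputs $h$, they add $\chi_{q+1}(x,y)\stackrel{\rm def}{=}y\,h(x)$ to the list, with the exact value $v_{q+1}=0$. No label is used in this run.

**Lemma 2** *There are a label $\sigma$ and a vector $a$ with $\|a\|_1=1$ such that the function $L(x)=\sum_{i=1}^{q+1}a_i\chi_i(x,\sigma)$ satisfies*
$$L(x)\ \ge\ \mathbb E[L]+\tau/2\qquad\text{for every $x$ with $f(x)=\sigma$.}$$

**Proof.** Let $U\subseteq\mathbb R^{q+1}$ be the convex hull of the vectors $(\chi_i(x,f(x)))_i$, $x\in X$. Each $u\in U$ is the vector of exact answers for clean examples under some distribution $D$.

Suppose that $\|u-v\|_\infty\le\tau$. Then our run is a valid run under $D$, so $u_{q+1}=\mathbb E_D[hf]\ge2\tau$. This contradicts $v_{q+1}=0$.

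Hence $U$ is disjoint from the cube of radius $\tau$ around $v$. A separating hyperplane gives a vector $a$ with $\|a\|_1=1$ and $\langle a,u\rangle\ge\langle a,v\rangle+\tau$ on $U$. Put $L_y(x)=\sum_ia_i\chi_i(x,y)$. Then for all $x$,
$$L_{f(x)}(x)\ \ge\ \langle a,v\rangle+\tau\ \ge\ \frac{\mathbb E[L_{+1}]+\mathbb E[L_{-1}]}2+\frac\tau2 .$$
Take for $\sigma$ the label with the smaller value of $\mathbb E[L_\sigma]$. $\square$

Answering queries from a reference distribution and then applying duality is a technique that we take from characterizations of SQ complexity [Fel08, Fel17, DF19]. What matters here is that the halfspace in Lemma 2 cuts off the *mean* of the actual data.

We use the following notation in the rest of this section:
$$\phi_i(x)\stackrel{\rm def}{=}\chi_i(x,\sigma),\qquad \ell\stackrel{\rm def}{=}\mathbb E[L],\qquad r(x)\stackrel{\rm def}{=}\Pr\{y=\sigma\mid x\},\qquad p\stackrel{\rm def}{=}\mathbb E[r].$$
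By Lemma 2 and the noise bound,
$$L(x)<\ell+\tau/2\quad\Longrightarrow\quad r(x)\le\eta .\tag{1}$$
Also, $|\mathrm{Cov}(Y,g)|=|\mathbb E[(r-p)g]|$ for every bounded $g$. When proving that a procedure is a $(\theta,\kappa)$-test finder, we may assume $p\ge\theta$.

A finder knows neither $\sigma$ nor $a$. It builds its tests for both values of $\sigma$, and the tests will not depend on $a$.

### 4.2 Threshold Tests

Let $m=\lceil288\,\tau^{-2}\ln(72/(\epsilon\tau))\rceil$. A *threshold test* is the indicator of
$$\frac1m\sum_{t=1}^m\pm\phi_{i_t}(x)\ <\ b,$$
for any choice of indices and signs, where $b\in[-1,2]$ is a multiple of $\tau/12$.

**Lemma 3** *The procedure that outputs all threshold tests is an $(\eta+\epsilon/2,\ \epsilon\tau/72)$-test finder.*

**Proof.** Put $\kappa=\epsilon\tau/72$, $R=\{L<\ell+\tau/2\}$ and $R'=\{L\le\ell+\tau/4\}$. Since $L-\ell\ge-2$ and $L-\ell$ has mean zero,
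$$0\ \ge\ -2\Pr(R')+(\tau/4)(1-\Pr(R')).$$
Hence $\Pr(R')\ge\tau/9$. Choose a multiple $b$ of $\tau/12$ in $[\ell+\tau/3,\ \ell+5\tau/12]$.

We sparsify $L$ by sampling, as in [SFBL98]. Draw $m$ independent indices, index $i$ with probability $|a_i|$, and give each the sign of $a_i$. Let $g$ be the resulting test. By the Hoeffding bound, each of the following has probability at most $e^{-m\tau^2/288}\le\kappa$: that $g(x)=0$ for a given $x\in R'$, and that $g(x)=1$ for a given $x\notin R$.

By (1) we have $p-r\ge\epsilon/2$ on $R$, and $p-r\ge-1$ everywhere. So the average of $\mathbb E[(p-r)g]$ over the choice of $g$ is at least
$$\frac\epsilon2\cdot\frac\tau9\,(1-\kappa)-\kappa\ \ge\ \kappa .$$
Some test attains this value. $\square$

Combining this with Theorem 1, we obtain our first result.

**Theorem 4** *Let $\mathcal C$ have a $(q,\tau)$-weak learner. On every noisy source with bound $\eta$,* **CellBoost** *with threshold tests outputs a hypothesis with error at most $\eta+\epsilon$. It calls* **WeakLearn** *$\mathrm{poly}(1/\tau,1/\epsilon)$ times, and it makes*
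$$q^{O(\tau^{-2}\log(1/\epsilon\tau))}$$
*queries of tolerance $\Omega(\epsilon^4\tau^3)$.*

**Remark.** The tests for one cell are fixed before any of them is evaluated, and the logarithm of their number is polynomial. So one fresh sample of polynomial size answers all of them. With confidence $1-\delta$, the whole algorithm can therefore be run on $\mathrm{poly}(q,1/\tau,1/\epsilon,\log(1/\delta))$ noisy examples.

### 4.3 Product Tests

Threshold tests search for the halfspace itself. It is much cheaper to look for a polynomial that is small on one side of it and grows quickly on the other. One-sided polynomials are familiar from reliable learning [KT14]. Here we combine them with our knowledge of the mean.

Define
$$A(x)\stackrel{\rm def}{=}\frac{L(x)-\ell-\tau/2}{3},\qquad \gamma\stackrel{\rm def}{=}\frac\tau6,\qquad s\stackrel{\rm def}{=}\mathbb E[A_-].$$
The *weight* of a polynomial is the sum of the absolute values of its coefficients. The function $A$ is affine in the $\phi_i$ and has weight at most 1, so $|A|\le1$. Its mean is $-\gamma$. Hence $\mathbb E[A_+]=s-\gamma$ and $\gamma\le s\le1$. By (1), $r(x)\le\eta$ wherever $A(x)<0$.

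For $j\ge1$, let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$W(t)\stackrel{\rm def}{=}\frac{1+T_j(1-2t)}2 .$$
We need three facts about it.

(W1) We have $0\le W\le1$ on $[0,1]$, and $W(-t)=\cosh^2(j\,\mathrm{arsinh}\sqrt t)$ for $t\ge0$. In particular, $W(-t)\ge\cosh^2(0.88\,j\sqrt t)$ for $0\le t\le1$.

(W2) The polynomial $W(-t)$ has nonnegative coefficients, because $T_j(1+2t)$ has a positive leading coefficient and only negative roots. So $W(-t)$ is increasing and $tW(-t)$ is convex for $t\ge0$.

(W3) If a polynomial $B$ has weight at most $\omega$, where $\omega\ge1$, then $W(B)$ has weight at most $(7\omega)^j$. This follows from $T_{j+1}(z)=2zT_j(z)-T_{j-1}(z)$, since $1-2B$ has weight at most $3\omega$.

**Lemma 5** *Let $M$ be a bounded positive function with $|A|\le M$, and let $G=A\cdot W(A/M)$. If $p\ge\eta$, then*
$$\mathbb E[(r-p)G]\ \ge\ (p-\eta)\,s\,W\!\big(-s/\mathbb E[M]\big)-p\,(s-\gamma).$$

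**Proof.** Where $A\ge0$ we have $0\le G\le A$, so $(r-p)G\ge-pA_+$. Where $A<0$ we have $r\le\eta$, so
$$(r-p)G\ \ge\ (p-\eta)A_-W(-A_-/M).$$
Let $H(t)=tW(-t)$. By (W2) and Jensen's inequality, applied to the distribution reweighted by $M$,
$$\mathbb E[A_-W(-A_-/M)]=\mathbb E[M\,H(A_-/M)]\ \ge\ \mathbb E[M]\,H(s/\mathbb E[M])=s\,W(-s/\mathbb E[M]).$$
Adding the two parts gives the claim. $\square$

We apply this lemma twice. The first time we take $M=1$.

**Lemma 6** *Let $\lambda=1-e^{-j\sqrt\tau/4}$. The procedure that outputs all products of at most $j+1$ of the functions $\phi_i$, repetitions allowed, is a $(\theta,\kappa)$-test finder with*
$$\theta=\frac\eta\lambda+\frac\epsilon2,\qquad\kappa=\frac{\epsilon\,\tau^{3/2}}{60\cdot7^j}.$$

**Proof.** We first show that, whatever the value of $s$,
$$\gamma/s+\ln W(-s)\ \ge\ j\sqrt\tau/4 .\tag{2}$$
Put $u=0.88\,j\sqrt s$ and $u_0=0.88\,j\sqrt\gamma\le u$. By (W1), the left side is at least $u_0^2/u^2+2\ln\cosh u$.

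(Case $u\le1$) Here $2\ln\cosh u\ge2\ln(1+u^2/2)\ge0.8u^2$. So the left side is at least $u_0^2/u^2+0.8u^2\ge2\sqrt{0.8}\,u_0$.

(Case $u>1$) By convexity, $2\ln\cosh u\ge2u\ln\cosh1\ge0.8u\ge0.8u_0$.

Since $0.8u_0\ge j\sqrt\tau/4$, this proves (2).

From (2) we get $s-\gamma\le se^{-\gamma/s}\le(1-\lambda)\,sW(-s)$. Hence Lemma 5 gives
$$\mathbb E[(r-p)G]\ \ge\ sW(-s)\,(p\lambda-\eta)\ \ge\ \frac{\gamma\lambda\epsilon}{2}\ \ge\ \frac{\epsilon\tau^{3/2}}{60},$$
where we used $s\ge\gamma$, $W(-s)\ge1$ and $\lambda\ge\sqrt\tau/5$. By (W3), $G$ is a polynomial in the $\phi_i$ of degree at most $j+1$ and weight at most $7^j$. So one of its monomials has covariance at least $\kappa$ with $Y$ in absolute value. $\square$

The second time we choose $M$ to fit the data, which removes $\tau$ from the degree. For this we use $\ell_1$ Lewis weights, computed by the iteration of Cohen and Peng [CP15].

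**Lemma 7** *There is an $(\eta+\epsilon/2,\kappa)$-test finder for which both the cost and $1/\kappa$ are at most $q^{O(\sqrt q\log(1/\epsilon))}\,\mathrm{poly}(1/\tau)$.*

**Proof.** Let $d=q+2$ and $\Phi(x)=(1,\phi_1(x),\dots,\phi_{q+1}(x))$. Write $A=\langle\bar a,\Phi\rangle$, where $\|\bar a\|_1\le1$. Let $\nu$ be the distribution of $\Phi(x)$, with an extra mass $\gamma$ placed on each of the $d$ standard basis vectors. For a positive definite matrix $\Gamma$, define
$$\|z\|_{\Gamma^{-1}}\stackrel{\rm def}{=}\sqrt{z^\top\Gamma^{-1}z},\qquad \mathcal T(\Gamma)\stackrel{\rm def}{=}\int\frac{zz^\top}{\|z\|_{\Gamma^{-1}}}\,d\nu(z).$$

*Step 1: finding $\Gamma$ with $\Gamma/2\preceq\mathcal T(\Gamma)\preceq2\Gamma$.* Let $\mathrm{dist}(\Gamma,\Gamma')$ be the least $t$ with $e^{-t}\Gamma\preceq\Gamma'\preceq e^t\Gamma$. This is a metric. If two matrices are at distance $t$, their norms agree within a factor $e^{t/2}$, so their images under $\mathcal T$ are at distance at most $t/2$.

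Start from $\Gamma_0=I$, and let $\Gamma_{i+1}$ be an estimate of $\mathcal T(\Gamma_i)$ within distance $0.1$. Put $\Delta_i=\mathrm{dist}(\Gamma_i,\mathcal T(\Gamma_i))$. Since $\gamma I\preceq\mathcal T(I)\preceq(\sqrt d+\gamma)I$, we have $\Delta_0\le\ln(d/\gamma)$. Also
$$\Delta_{i+1}\le0.1+(\Delta_i+0.1)/2,$$
so $\Delta_i\le0.3+2^{-i}\Delta_0$. This is below $\ln2$ after $O(\log\log(d/\gamma))$ steps.

Summing the step lengths shows that all these matrices stay within distance $O(\log(d/\gamma))$ of $I$. Thus their eigenvalues, the inverses of their eigenvalues, and the entries of the integrand are all bounded by $\mathrm{poly}(d/\gamma)$. Each step can therefore be carried out with at most $d^2$ queries of tolerance $(\tau/q)^{O(1)}$.

*Step 2: the choice of $M$.* Let $c=\sqrt{\bar a^\top\Gamma\bar a}>0$. By the Cauchy–Schwarz inequality, $|\langle\bar a,z\rangle|\le c\|z\|_{\Gamma^{-1}}$. So $M(x)=c\|\Phi(x)\|_{\Gamma^{-1}}$ satisfies $|A|\le M$. Furthermore,
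$$c^2\ \le\ 2\int\frac{\langle\bar a,z\rangle^2}{\|z\|_{\Gamma^{-1}}}\,d\nu\ \le\ 2c\int|\langle\bar a,z\rangle|\,d\nu\ \le\ 2c\,(\mathbb E|A|+\gamma)\ =\ 4cs,$$
and
$$\int\|z\|_{\Gamma^{-1}}\,d\nu\ =\ \mathrm{tr}\big(\Gamma^{-1}\mathcal T(\Gamma)\big)\ \le\ 2d .$$
Hence $\mathbb E[M]\le8ds$.

Take $j=\lceil2\sqrt d\,\ln(16/\epsilon)\rceil$. By (W1) and (W2),
$$W(-s/\mathbb E[M])\ \ge\ W(-1/(8d))\ \ge\ \tfrac14e^{j/(2\sqrt d)}\ \ge\ 4/\epsilon .$$
Since $p-\eta\ge\epsilon/2$, Lemma 5 gives $\mathbb E[(r-p)G]\ge2s-s\ge\gamma$.

*Step 3: the tests.* The finder can compute the unit vector
$$Z(x)=\Gamma^{-1/2}\Phi(x)/\|\Phi(x)\|_{\Gamma^{-1}} .$$
It outputs all products of one coordinate of $\Phi$ with at most $j$ coordinates of $Z$. There are at most $d(d+1)^j$ of them for each value of $\sigma$.

The function $A/M$ is the inner product of $Z$ with the unit vector $\Gamma^{1/2}\bar a/c$, so it has weight at most $\sqrt d$ as a polynomial in $Z$. By (W3), $G$ is a combination of our tests with weight at most $(7\sqrt d)^j$. Hence some test has covariance at least $\gamma(7\sqrt d)^{-j}$ in absolute value. Let $\kappa$ be the smaller of this number and the tolerance needed in Step 1. $\square$

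We can now state our second result.

**Theorem 8** *Let $\mathcal C$ have a $(q,\tau)$-weak learner. On every noisy source with bound $\eta$,* **CellBoost** *with product tests achieves each of the following.*

*(1) For any integer $j\ge1$, error at most*
$$\frac{\eta}{1-e^{-j\sqrt\tau/4}}+\epsilon,$$
*with $q^{O(j)}\mathrm{poly}(1/\tau,1/\epsilon)$ queries of tolerance $2^{-O(j)}(\epsilon\tau)^{O(1)}$. In particular, $j=1$ gives error at most $5\eta/\sqrt\tau+\epsilon$ with polynomial resources.*

*(2) Error at most $\eta+\epsilon$, with the number of queries and the inverse tolerance both at most*
$$q^{O\left(\sqrt{\min(q,1/\tau)}\,\log(1/\epsilon)\right)}\,\mathrm{poly}(1/\tau).$$

**Proof.** In Lemmas 6 and 7 we have $\kappa\le\epsilon/4$, so Theorem 1 applies to both. With Lemma 6 it gives (1). With Lemma 7 it gives (2) when $q\le1/\tau$.

When $q>1/\tau$, use (1) with $\epsilon/2$ in place of $\epsilon$ and $j=\lceil4\tau^{-1/2}\ln(2/\epsilon)\rceil$. The error is then at most $\eta/(1-\epsilon/2)+\epsilon/2\le\eta+\epsilon$. $\square$

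## 5 The Price of Polynomial Tolerance

Theorem 8 (2) makes far fewer queries than Theorem 4, but it needs much more precise answers. Here we show that, at polynomial tolerance, the exponent in Theorem 4 is the right one. The bound holds for every SQ algorithm, including one that knows the class and has unlimited computing time.

**Theorem 9** *Fix $\eta\in(0,1/2)$, $\zeta\in(0,1)$ and $C\ge1$. There is $\epsilon>0$ such that, for every sufficiently small $\tau$, some class $\mathcal C$ on a finite domain has the following properties.*

*(1) $\mathcal C$ has a $(q,\tau)$-weak learner with $q\le\tau^{-5}$.*

*(2) Suppose that a randomized algorithm makes queries of tolerance $\tau^C$ and, on every noisy source with bound $\eta$, reaches error at most $\eta+\epsilon$ with probability at least $1/2$. Then it needs at least $\exp(\tau^{-2+\zeta})$ queries in the worst case.*

For this class, Theorem 4 uses $\exp(O(\tau^{-2}\log^2(1/\tau)))$ queries. Theorem 9 concerns query complexity only, and we do not claim that the weak learner in (1) runs in polynomial time.

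The proof hides a direction by matching Gaussian moments, as in [DKS17, DK22]. The additional work is to make the class weakly learnable under *every* distribution. We achieve this by keeping only a random finite set of points.

**Proof of Theorem 9.** Set
$$n=\lceil\tau^{-2+\zeta/2}\rceil,\quad \alpha=\tau^{\zeta/8},\quad k=\lceil24C/\zeta\rceil,\quad N=\lceil\tau^{-6C-3}\rceil,\quad B=\ln N .$$
All estimates below are for sufficiently small $\tau$. Note that $B\tau\sqrt n\to0$ and $B^2\alpha\to0$.

*The construction.* Let $t$ be a standard Gaussian variable. The form $\mathbb E[1_{[1,2]}(t)P(t)P'(t)]$ is an inner product on polynomials $P,P'$ of degree at most $k$. So there is such a polynomial $\Psi$ with
$$\mathbb E[1_{[1,2]}(t)\Psi(t)P(t)]=\mathbb E[P(t)]\qquad\text{whenever }\deg P\le k .$$
Put $\rho(t)=\eta+2\epsilon\,1_{[1,2]}(t)\Psi(t)$ and $p=\eta+2\epsilon$. Choose $\epsilon>0$, depending only on $\eta$ and $k$, so that $0\le\rho\le1$ and $p\le1/2$. Then $\rho-p$ is orthogonal to every polynomial of degree at most $k$.

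By random choice and the Hoeffding bound, there is a set $V\subseteq\{\pm1/\sqrt n\}^n$ of $\lceil e^{\alpha^2n/8}\rceil$ vectors with $|\langle w,w'\rangle|\le\alpha$ for all $w\ne w'$.

Let $X=\{1,\dots,N\}$, and give each $x$ an independent standard Gaussian vector $\xi_x\in\mathbb R^n$. For each $w\in V$ we define a target $f_w$ and its noise rates as follows.

- If $\langle w,\xi_x\rangle<1$, then $f_w(x)=-1$, and the noise rate at $x$ is $\eta$.
- Otherwise $f_w(x)=+1$ with probability $\rho(\langle w,\xi_x\rangle)$, independently for each pair $(w,x)$, and the noise rate at $x$ is 0.

Let $\mathcal C=\{f_w\mid w\in V\}$, and let $\mathcal M_w$ be the resulting noisy source with uniform marginal on $X$. Put $d_w(x)=\Pr_{\mathcal M_w}\{y=+1\mid x\}-p$. With probability tending to 1, the construction has the following properties.

(a) $\big|\frac1N\sum_xd_w(x)d_{w'}(x)\big|\le2\tau^{3C}$ for all $w\ne w'$.

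(b) Every coordinate of every $\xi_x$ is at most $B$ in absolute value.

(c) $\big\|\sum_{x\in S}\xi_x\big\|_2\le\sqrt{n|S|}+|S|\sqrt{6\ln N}$ for all $S\subseteq X$.

For (a), note that given $\xi_x$, the values $d_w(x)$ and $d_{w'}(x)$ are independent, with means $\rho(\langle w,\xi_x\rangle)-p$ and $\rho(\langle w',\xi_x\rangle)-p$. Expanding $\rho-p$ in Hermite polynomials shows that their product has mean at most $\alpha^{k+1}\le\tau^{3C}$ in absolute value. The products are independent for different $x$. So (a) fails with probability at most $|V|^2e^{-N\tau^{6C}/2}$, which tends to 0.

Property (b) follows from the Gaussian tail bound. For (c), Gaussian concentration of the norm bounds the failure probability for one nonempty set $S$ by $N^{-3|S|}$, and we sum over all such $S$. Fix an outcome with all three properties.

*Proof of (1).* By random choice, there is a list $\mathcal H$ of $\lceil6\tau^{-4}\ln N\rceil$ functions $h:X\to\{-1,+1\}$ such that, for all $x\neq x'$, the average of $h(x)h(x')$ over $\mathcal H$ is at most $\tau^2$ in absolute value.

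Let $f_w$ be the target and $D$ any distribution on $X$. The weak learner first estimates
$$z=\sum_{x:f_w(x)=+1}D(x)\,\xi_x .$$
By (b), $n$ queries give an estimate $\hat z$ with $\|\hat z-z\|_2\le B\tau\sqrt n\le1/8$. Its candidates are then:

- the constant $-1$;
- the functions $\pm h$ for $h\in\mathcal H$;
- the functions $f_{w'}$ with $\langle w',\hat z\rangle\ge1/8$, of which it keeps at most $128B^2$.

It queries the correlation of each candidate with the label and outputs the one with the largest answer. This takes at most $\tau^{-5}$ queries in all. It suffices to show that some candidate has correlation at least $4\tau$.

(Case 1: $D\{f_w=+1\}\le1/4$) The constant $-1$ has correlation at least $1/2$.

(Case 2: $\sum_xD(x)^2\ge25\tau^2$) The average of $(\mathbb E_D[hf_w])^2$ over $\mathcal H$ is at least $25\tau^2-\tau^2$. So some $\pm h$ has correlation at least $4\tau$.

(Case 3: neither holds) Every positive instance has $\langle w,\xi_x\rangle\ge1$. Hence $\langle w,z\rangle\ge1/4$ and $\langle w,\hat z\rangle\ge1/8$. We must check that $f_w$ is not discarded.

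Let $S_u=\{x\mid f_w(x)=+1,\ D(x)>u\}$, so that $z=\int_0^\infty\sum_{x\in S_u}\xi_x\,du$. We have $\int|S_u|\,du\le1$ and $|S_u|\le\min(N,25\tau^2/u^2)$, and $S_u$ is empty for $u\ge5\tau$. Thus (c) gives
$$\|z\|_2\ \le\ 5\tau\sqrt n\,(1+\ln N)+\sqrt{6\ln N},$$
and so $\|\hat z\|_2\le B$.Suppose that $l$ vectors of $V$ satisfy $\langle w',\hat z\rangle\ge1/8$. Summing them, we get $l/8\le B\sqrt{l+l^2\alpha}$. Since $B^2\alpha\le1/128$, this implies $l\le128B^2$. So $f_w$ is a candidate, and its correlation is 1.

*Proof of (2).* We use the standard counting argument (see, e.g., [Szö09]). Let $\mathcal M_0$ be the distribution where $x$ is uniform and, independently of $x$, the label is $+1$ with probability $p$. The values of a query $\chi$ under $\mathcal M_w$ and $\mathcal M_0$ differ by
$$\frac1N\sum_xd_w(x)\big(\chi(x,+1)-\chi(x,-1)\big).$$
Suppose that this exceeds $\tau^C$ in absolute value for $l$ vectors $w$. We sum these differences with the appropriate signs, and apply the Cauchy–Schwarz inequality and (a). This gives
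$$l\,\tau^C\ \le\ 2\sqrt{l+2l^2\tau^{3C}},$$
and hence $l\le8\tau^{-2C}$.

Let the oracle for $\mathcal M_w$ return the value under $\mathcal M_0$ whenever that is a valid answer, and the exact value otherwise. Take an algorithm that makes at most $Q$ queries, fix its coins, and run it on the values under $\mathcal M_0$. Regard the error of its output as one more query. Under $\mathcal M_0$ this error is at least $p$, because $p\le1/2$.

So for all but $8(Q+1)\tau^{-2C}$ vectors $w$, the run on $\mathcal M_w$ is the same run, and its output has error at least $\eta+2\epsilon-\tau^C>\eta+\epsilon$. Averaging over $w$ and the coins, success probability $1/2$ requires
$$Q+1\ \ge\ \frac{|V|\,\tau^{2C}}{16}\ \ge\ \frac{\tau^{2C}}{16}\exp\!\Big(\frac{\tau^{-2+3\zeta/4}}8\Big).$$
For small $\tau$ this gives $Q\ge\exp(\tau^{-2+\zeta})$. $\square$

## 6 Concluding Remarks

The assumption behind the noise tolerance of **MadaBoost**, a distribution-free SQ weak learner, is enough for noise whose rate varies arbitrarily from one instance to another. For a deterministic weak learner, the number of queries needed to reach error $\eta+\epsilon$ is bounded in terms of $q$, $\tau$ and $\epsilon$ alone. It does not otherwise depend on the class, the domain, the distribution or the noise rates. At polynomial tolerance, and for $q=\mathrm{poly}(1/\tau)$ and small constant $\epsilon$, Theorems 4 and 9 show that $\tau^{-2}$ is the best possible power in the exponent.

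With finer tolerance, a gap remains. Theorem 8 has $\sqrt{\min(q,1/\tau)}$ in the exponent, while Theorem 9 only excludes a bound that is polynomial in $q$, $1/\tau$ and $1/\epsilon$. Our analysis needs high degree when the function $A$ of Section 4.3 is usually tiny but occasionally large and positive. It would be interesting to know whether tests other than products can always suppress these rare values at quasi-polynomial cost. By Theorem 1, a test finder with quasi-polynomial cost and $1/\kappa$ would give a quasi-polynomial bound for every efficient SQ weak learner.
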